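# Global Stability of Large May–Wigner Systems via Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of large, randomly coupled nonlinear systems has mostly been studied by counting equilibria. The count has a sharp threshold, but it does not detect limit cycles or chaotic sets. Worst-case Lyapunov arguments exclude such sets, but miss the threshold.

This article determines the threshold of global stability for a stable linear system in feedback with a smooth Gaussian field with independent components. With probability exponentially close to one, every trajectory converges exponentially if the standard deviation of the slope of the field, times the peak root-mean-square singular value of the transfer matrix, is below one. The constant one is optimal, and the gain may be adapted to the local variance. For the Fyodorov–Khoruzhenko model, this proves global stability throughout the single-equilibrium phase when the field is divergence-free. The same holds with any fraction of gradient coupling, provided that the correlation length of the potential is large enough.

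## 1 Introduction

Randomly coupled systems serve as null models for ecosystems, neural circuits and engineered networks. May [1] observed that $\dot x=-\mu x+Jx$, with $n$ states and independent couplings of variance $g^2/n$, is stable for $g<\mu$ and unstable for $g>\mu$. Fyodorov and Khoruzhenko [2] replaced $Jx$ by a homogeneous Gaussian vector field. They showed that the mean number of equilibria tends to one on one side of a threshold and grows exponentially on the other. The count has been refined by instability index [3] and extended to maps [4], inhomogeneous fields [5] and unequal relaxation rates [6]. However, unless the field is a gradient, a unique equilibrium can coexist with cycles and chaos. Basins of attraction and global dynamics are raised as questions in [2, 3], structured interactions in [3], and stable cycles in high dimension in [7, Problem 6.3].

Dynamical mean-field theory [8, 9] describes initial states chosen independently of the field, so it can miss invariant sets with small basins. Worst-case arguments cover all initial states but are conservative: already for May's matrix, the small-gain theorem requires $2g<\mu$ and Euclidean contraction requires $\sqrt2g<\mu$. Sharp results exist for gradient systems [10], and a Frobenius-norm criterion for structured linear systems was derived in [11]. To our knowledge, the threshold at which all trajectories of a nonlinear, non-gradient May–Wigner system converge has remained open.

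In a related setting, Beckers, Kulić and Hirche [12] learn unknown dynamics by Gaussian Process regression (GPR) from closed-loop data and dominate the model error with a gain set by the variance. Here, we allow their gain law and use GPR as a proof device. An auxiliary controller tracks an arbitrary trajectory and generates training data. The resulting posterior mean reproduces the trajectory, and the feedback dominates it in all but a bounded number of directions. If the trajectory nearly returns to its starting point, no exceptional direction remains.

**Contributions:** We prove a frequency condition for global exponential stability with constants independent of the dimension. It allows arbitrary stable linear parts, inhomogeneous covariance functions and the affine variance-dependent gain used in [12]. A converse shows that the condition is sharp. We then obtain the threshold of [2] for divergence-free fields and for mixtures with a long-range potential. General mixtures with comparable correlation lengths are not covered.

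## 2 Preliminaries and Definitions

We consider the system

$$\dot x=\kappa(Cx)\,Ax+Bf(Cx),\qquad \kappa(q)=1+\kappa_1\sigma^2(q),\tag{1}$$

with $x\in\mathbb R^d$, a random field $f:\mathbb R^p\to\mathbb R^n$, its variance $\sigma^2(q)=\operatorname{var}f_1(q)$, and a constant $\kappa_1\ge0$. The matrices and the law of $f$ may depend on $n$.

The Euclidean norm is $|x|$, and $\|x\|=|x|/\sqrt n$ on $\mathbb R^d$, $\mathbb R^p$ and $\mathbb R^n$. Other Hilbert spaces keep their usual norms, and linear maps carry the induced norms. For a matrix, $\|G\|_{\rm rms}^2=\operatorname{tr}(G^*G)/n$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $c'e^{-n/c'}$ for some $c'$ independent of $n$. Throughout, $n$ is sufficiently large.

**Assumption 1.** There is $L\ge1$, independent of $n$, with $d,p\le Ln$, $\|A\|,\|B\|,\|C\|\le L$ and $\|e^{At}\|\le Le^{-t/L}$.

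**Assumption 2.** The components $f_1,\dots,f_n$ are independent centered Gaussian Processes with a common covariance function $k$ and $C^3$ paths. For $0\le l\le3$, all $q$, $|u|\le1$ and $\|v_i\|\le1$,
$$\operatorname{var}\big(u^\top D^lf(q)[v_1,\dots,v_l]\big)\le L^2 .$$

For example, the squared exponential covariance $\exp(-\|q-q'\|^2)$ is admissible. We define

$$\varsigma^2(q)=\max_{\|v\|=1}\operatorname{var}(Df_1(q)v),\qquad g=\sup_q\frac{\varsigma(q)}{\kappa(q)},\qquad \gamma=g\sup_{\omega\in\mathbb R}\|H(i\omega)\|_{\rm rms},\tag{2}$$

where $H(z)=C(zI-A)^{-1}B$. Unless stated otherwise, $\gamma\le\bar\gamma<1$. The letter $c$ denotes constants that depend only on $L,\kappa_1,\bar\gamma$ and may change between lines. Constants in $O(\cdot)$ may depend on further fixed parameters, but not on $n$.

**Property 1.** W.h.p., for all $q$ and $l=0,1,2$,
$$\|D^lf(q)\|\le c\sqrt{\ln(2+\|q\|)}.\tag{3}$$

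The proof is in Appendix A and does not use independence of the components.

### 2.1 Gaussian Process Regression

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\phi(q)=k(q,\cdot)$. Consider $M$ observations $z_j=f(q_j)+\nu_j\xi_j$ with independent $\xi_j\sim\mathcal N(0,I)$, collected as the columns of $Z\in\mathbb R^{n\times M}$. Define $\Psi:\mathbb R^M\to\mathcal H\oplus\mathbb R^M$ by $\Psi e_j=(\phi(q_j),\nu_je_j)$, and set

$$\Lambda=\Psi^*\Psi,\qquad \hat W=Z\Lambda^{-1}\Psi^*,\qquad\text{so that}\qquad z_j=\hat W(\phi(q_j),\nu_je_j).\tag{4}$$

If $W$ is the restriction of $\hat W$ to $\mathcal H$, then $W\phi(q)$ is the posterior mean [13]. The marginal likelihood $p_\Lambda(Z)$ is the density of a matrix with independent $\mathcal N(0,\Lambda)$ rows.

If each $q_j$ is a function of earlier observations, the density of $Z$ is $p_{\Lambda(Z)}(Z)$. Indeed, fixing $Z$ fixes all inputs, and the conditional density given $f$ is then averaged as for deterministic inputs. Observations of $Df(q_j)v_j$ are covered by replacing $\phi(q_j)$ with $D\phi(q_j)v_j$.

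## 3 Gaussian Process Model

We first absorb the variable gain into the field.

**Lemma 1.** The field $f/\kappa$ satisfies Assumption 2 with a larger $L$, and $\operatorname{var}(D(f_1/\kappa)v)\le g^2\|v\|^2$.

**Proof.** The function $\sigma^2=\mathbb Ef_1^2$ has three bounded derivatives and $\kappa\ge1$, which gives the first claim. With $X=Df_1v$, we have $D(f_1/\kappa)v=\kappa^{-1}(X-2\kappa_1\kappa^{-1}\mathbb E[Xf_1]f_1)$. Its variance is
$$\kappa^{-2}\big(\mathbb EX^2-4\kappa_1\kappa^{-2}(\mathbb E[Xf_1])^2\big)\le g^2\|v\|^2.\qquad\square$$

Dividing (1) by $\kappa\in[1,1+\kappa_1L^2]$ only changes time. We may therefore assume $\kappa\equiv1$ and

$$\|\phi(q)\|\le L,\qquad \|\phi(q)-\phi(q')\|\le g\|q-q'\|.\tag{5}$$

Since $H$ is uniformly Lipschitz near the imaginary axis, we can fix $\lambda\in(0,1/(3L)]$ and $\eta>0$, independent of $n$, such that

$$g\|H_\omega\|_{\rm rms}\le1-2\eta\quad\text{for all }\omega,\qquad H_\omega:=H(i\omega-2\lambda).\tag{6}$$

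Let $A^\top P+PA=-I$, so that $I/c\preceq P\preceq cI$. By (3), there is a constant $R\ge1$ with $\frac{d}{dt}x^\top Px/n\le-\|x\|^2/2$ for $\|x\|\ge R$, even if a disturbance of norm at most one is added to (1). Let $\Omega$ be the smallest sublevel set of $x^\top Px$ that contains the ball of radius $2R$. It is convex, forward invariant, of diameter at most $c$, and approached exponentially fast. An equilibrium exists by Brouwer's theorem, and every equilibrium satisfies $\|x^*\|\le R$.

Training data are generated on an integer horizon $T$ by a sampled, noisy copy of the system. With $1/h\in\mathbb N$, $t_j=jh$ and $\varepsilon\in(0,1]$, this copy is

$$\dot y=Ay+Bz_j\ \text{ on }[t_j,t_{j+1}),\qquad z_j=f(Cy(t_j))+\nu_j\xi_j,\qquad \nu_j=\varepsilon h^{-1/2}e^{-\lambda t_j}.\tag{7}$$

Write $\mathcal G[u](t)=\int_0^te^{A(t-s)}Bu(s)\,ds$. Let $w$ be the step function with values $\hat W(0,\nu_je_j)$, which is the part of $z_j$ not explained by the posterior mean. By orthogonality of the $e_j$, the integral $N(s)=\int_s^tw$ has norm at most $c\|\hat W\|\varepsilon e^{-\lambda s}$. Integration by parts gives

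$$\|\mathcal G[w](t)\|=\Big\|e^{At}BN(0)-\int_0^tAe^{A(t-s)}BN(s)\,ds\Big\|\le c\|\hat W\|\varepsilon e^{-\lambda t}.\tag{8}$$

### 3.1 Model error

The next definition counts the directions in which a learned model is too large for the feedback. The constant $c_0$ is fixed by Lemma 2.

**Definition 1.** A linear map $W$ from a real Hilbert space to $\mathbb R^n$ is *dominated* if, after complexification, $g\|H_\omega W\|\le1-\eta$ for all $\omega$. It is *$a$-regular* if $\|W\|\le c_0(1+a)$ and its restriction to a closed subspace of codimension at most $c_0a$ is dominated.

For $a_0=1/(2c_0)$, every $a_0$-regular map is dominated. Regularity is preserved under composition on the right with a contraction. Since $\Psi\Lambda^{-1/2}$ is an isometry, regularity of $Z\Lambda^{-1/2}$ implies regularity of $\hat W$ and $W$.

**Lemma 2.** There is a constant $c_0$ with the following property. For fixed $M$, $a>0$ and $b\ge1$, there is a function $\bar p\ge0$ with $\int\bar p(Z)\,dZ\le e^{-an}$ such that
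$$p_\Lambda(Z)\le\bar p(Z)$$
whenever $I/b\preceq\Lambda\preceq bI$ and $Z\Lambda^{-1/2}$ is not $a$-regular.

**Proof.** The proof is given in Appendix B. $\square$

The constant $c_0$ does not depend on the number of training points. Moreover, $\Lambda$ may depend on the data in any way.

## 4 Global stability with GPR

**Theorem 1 (Global stability).** Let Assumptions 1 and 2 hold, and let $\gamma\le\bar\gamma<1$. There is $c=c(L,\kappa_1,\bar\gamma)$ such that, with probability at least $1-ce^{-n/c}$, system (1) has a unique equilibrium $x^*$ and every solution satisfies

$$\|x(t)-x^*\|\le ce^{-t/c}\|x(0)-x^*\|,\qquad t\ge0.\tag{9}$$

The proof needs three lemmas. The first is a small-gain estimate for dominated models.

**Lemma 3.** Let $W$ be dominated, and let $E(t)=E_1e^{-\lambda t}+E_2$ with $E_1,E_2\ge0$. Suppose that bounded signals on $[0,T]$ satisfy
$$\|\Delta(t)-\mathcal G[W\psi](t)\|\le E(t),\qquad \|\psi(t)\|\le g\|C\Delta(t)\|+E(t).$$
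Then $\|\Delta(t)\|\le c(1+\|W\|)E(t)$.

**Proof.** Put $[u]_t^2=\int_0^te^{4\lambda s}\|u(s)\|^2ds$. Causality and Plancherel's theorem give $[\psi]_t\le(1-\eta)[\psi]_t+c[E]_t$. Hence $[\psi]_t\le ce^{2\lambda t}E(t)$. Since $\|e^{At}\|\le Le^{-3\lambda t}$, the Cauchy–Schwarz inequality gives $\|\mathcal G[W\psi](t)\|\le c\|W\|e^{-2\lambda t}[\psi]_t$. $\square$

Next, we show that the linearization along any path attenuates independent noise.

**Lemma 4.** Fix $T$ and a sufficiently small $h$. W.h.p., the following holds simultaneously for all points $q_j\in C\Omega$. The solution of

$$\dot\zeta=A\zeta+B\big(Df(q_j)C\zeta(t_j)+\nu_j\xi_j\big)\ \text{ on }[t_j,t_{j+1}),\qquad\zeta(0)=0,\tag{10}$$

satisfies $\mathbb E_\xi\|\zeta(t_j)\|^2\le c\varepsilon^2e^{-2\lambda t_j}$. In addition, with probability at least $1/2$ over $\xi$, we have $\|\zeta(t_j)\|\le c\varepsilon e^{-\lambda t_j}$ for all $t_j\le T$.

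**Proof.** By linearity, take $\varepsilon=1$. First fix the points. The inputs $z_j$ of (10) are derivative observations as in Section 2.1. By (3) and Gronwall's inequality, $\Lambda$ and $\Lambda^{-1}$ are $O(1)$ w.h.p. Lemma 2 with $a=a_0$ shows that, w.h.p. over $(f,\xi)$, the map $\hat W$ is dominated and $\|\hat W\|\le c$.

On this event, $\zeta=\mathcal G[W\psi]+\mathcal G[w]$, where $\psi=D\phi(q_j)C\zeta(t_j)$ on $[t_j,t_{j+1})$. By (8) and Gronwall's inequality, $\|\zeta\|\le c_T$ with $c_T$ independent of $h$. Enlarging $c_T$, we obtain $\|z_j\|\le c_Th^{-1/2}$ and $\|\zeta(t)-\zeta(t_j)\|\le c_T\sqrt h\le e^{-T}$ for small $h$. Lemma 3 yields $\|\zeta(t)\|\le ce^{-\lambda t}$.

Let $\chi_j^2=\mathbb E_\xi\|\zeta(t_j)\|^2$. Given $f$, the vector $\zeta(t_j)$ is centered Gaussian. By the Paley–Zygmund inequality, $\|\zeta(t_j)\|^2\ge\chi_j^2/2$ with probability at least $1/12$. Thus $\chi_j\le ce^{-\lambda t_j}$ w.h.p. over $f$.

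It remains to make this uniform in the points. The quantity $\chi_j$ is the rms norm of a matrix polynomial in the Jacobians $Df(q_i)$. On the set where their spectral norms are at most $c$, it is $O(n^{-1/2})$-Lipschitz in the Frobenius norm. The joint covariance operator of the Jacobians has norm $O(1/n)$. Apply Gaussian concentration about the median to a Lipschitz extension. After doubling the bound, its violation on this set has probability at most $e^{-n^2/O(1)}$. A net of fixed mesh for the points has $e^{O(n)}$ elements, and $Df$ is Lipschitz by (3). A union bound proves the first claim.

Finally, $\|\zeta(t_j)\|$ is $O(n^{-1/2})$-Lipschitz in $\xi$. Gaussian concentration in $\xi$ proves the second claim. $\square$

We now construct a regular model of any two trajectories.

**Lemma 5.** There is a constant $c_1$ with the following property. Fix $\varepsilon,\theta\in(0,1]$, $\rho\ge0$, integers $T\ge T_1$ with $Le^{-T_1/L}\le1/2$, and

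$$a\ge c_1\Big(\varepsilon^2+\theta^2+\frac{\rho/\varepsilon+e^{-\lambda T_1}}{\theta}\Big).\tag{11}$$

W.h.p., for every pair of solutions in $\Omega$ that each satisfy $\|x(T_1)-x(0)\|\le\rho$, there is one $a$-regular map $W$ such that both satisfy

$$\big\|x(t)-e^{At}x(0)-\mathcal G[W\phi(Cx)](t)\big\|\le c(1+a)\varepsilon e^{-\lambda t},\qquad 0\le t\le T.\tag{12}$$

**Proof.** Choose $h\le\theta\varepsilon e^{-T}$ small enough for Lemma 4. Consider a field satisfying (3) and that lemma.

*Tracking.* Let $x$ be one of the solutions, and let $\|y(0)-x(0)\|\le\theta\varepsilon$. Let $\bar y$ be the response of the linear system from $y(0)$ to the held inputs $f(Cx(t_j))$. Then
$$\|\bar y(t)-x(t)-e^{At}(y(0)-x(0))\|\le ch,$$
and hence $\|\bar y(t)-x(t)\|\le c\theta\varepsilon e^{-3\lambda t}$. Put $\zeta=y-\bar y$, and add to $z_j$ in (7) the compensating input
$$u_j=f(Cx(t_j))+Df(Cx(t_j))C\zeta(t_j)-f(Cy(t_j)).$$
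Under this control, $\zeta$ solves (10). By (3),
$$\|u_j\|\le c(1+\|\zeta(t_j)\|)\big(\theta\varepsilon e^{-3\lambda t_j}+\|\zeta(t_j)\|^2\big).$$
By Lemma 4 and equivalence of Gaussian moments, the relative entropy of the controlled law of $Z$ with respect to the uncontrolled law is
$$K=\frac n2\sum_j\nu_j^{-2}\,\mathbb E_\xi\|u_j\|^2\le cn(\theta^2+\varepsilon^2).$$
This bound is independent of $T$ and $h$. By the data processing inequality, an event of controlled probability at least $1/2$ has uncontrolled probability at least $e^{-2K}/4$. Thus the original experiment (7) satisfies

$$\|\zeta(t_j)\|\le c\varepsilon e^{-\lambda t_j}\quad\text{for all }t_j\le T\tag{13}$$

with probability at least $e^{-2K}/4$.

*Learning.* Run (7) independently for both solutions and pool the data in (4). Suppose that (13) holds for both runs and that $Z\Lambda^{-1/2}$ is $a$-regular. Then $\|y(t_j)-x(t_j)\|\le c\varepsilon e^{-\lambda t_j}$. Inserting (4) into (7), and using (5) and (8), gives (12) at the sampling times. The left side of (12) is $c(1+a)$-Lipschitz in $t$, so the bound extends to all times.

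*Return.* The return condition and (13) imply

$$\big\|(I-e^{AT_1})^{-1}(y(T_1)-y(0))\big\|\le r:=\theta\varepsilon+2\rho+c\varepsilon e^{-\lambda T_1}.\tag{14}$$

For fixed $Z$, the vector on the left equals $-y(0)$ plus a constant. Hence (14) confines $y(0)$ to a ball of radius $r$. Denote its volume by $v(r)$.

Consider the probability, given $f$, that (14) holds for both runs and $Z\Lambda^{-1/2}$ is not $a$-regular. Let $X(f)$ be its integral over both initial states. This definition does not refer to the solutions. By Section 2.1, Lemma 2 and Fubini's theorem,
$$\mathbb EX\le v(r)^2e^{-an}.$$
If the lemma fails for some pair of solutions, the first two steps give
$$X\ge\tfrac1{16}\,v(\theta\varepsilon)^2e^{-cn(\theta^2+\varepsilon^2)}.$$
Moreover, $v(r)/v(\theta\varepsilon)\le\exp\big(cn(\rho/\varepsilon+e^{-\lambda T_1})/\theta\big)$. For sufficiently large $c_1$, Markov's inequality bounds the probability of such a failure by $16e^{-an/2}$. $\square$

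**Proof of Theorem 1.** Choose $\theta\le1$ and an integer $T_0$ with
$$4c_1\theta\le a_0,\qquad e^{-\lambda T_0}\le\theta^2,\qquad Le^{-T_0/L}\le1/2.$$
Then (11) holds with $a=a_0$ whenever $\varepsilon\le\theta$, $\rho=\theta^2\varepsilon$ and $T_1\ge T_0$. Apply Lemma 5 to a solution in $\Omega$ and an equilibrium $x^*$. The common model is dominated, so Lemma 3 applies to their difference. For each fixed $\varepsilon,T_1,T$, we obtain w.h.p.

$$\|x(T_1)-x(0)\|\le\theta^2\varepsilon\ \Longrightarrow\ \|x(t)-x^*\|\le c_2(\|x(0)-x^*\|+\varepsilon)e^{-\lambda t}\ \text{ on }[0,T].\tag{15}$$

The constant $c_2$ is independent of $\varepsilon,T_1,T$.

*Local convergence.* Let $c_3$ be a Lipschitz constant of the vector field on $\Omega$. If $\|x(0)-x^*\|\le r$ with $r$ small, the premise of (15) holds with $T_1=T_0$ and $\varepsilon=2e^{c_3T_0}\theta^{-2}r$. Hence there is $T_*$, independent of $r$, whose flow map $F$ sends the ball of radius $r$ around $x^*$ into the ball of radius $r/4$. By (3), $DF$ has a Lipschitz constant $c_4$ on $\Omega$. Taylor's formula gives $\|DF\|\le1/4+2c_4r$ on the first ball. Fix $r$ so small that this is at most $1/2$.

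*Every solution nearly returns.* Apply Lemma 5 with $\varepsilon=1$, $\rho=\operatorname{diam}\Omega$, $T_1=T_0$ and $1$ in place of $\theta$. This requires only a constant $a$, independent of $T$. For every solution in $\Omega$, we obtain (12) with $W=W_0+W_1$, where $W_0$ is dominated, $W_1$ has rank at most $c$, and both have norm at most $c$.

The signal $v(t)=W_1\phi(Cx(t))$ is bounded, Lipschitz and confined to a space of bounded dimension. Fix an integer $\Theta\ge T_0$. By the Arzelà–Ascoli theorem, there is $N=N(\Theta)$, independent of $n$, such that for $T=(N+1)\Theta$ some indices $1\le i<j\le N$ satisfy
$$\sup_{0\le t\le\Theta}\|v(i\Theta+t)-v(j\Theta+t)\|\le e^{-\lambda\Theta}.$$
Restart (12) at $i\Theta$ and $j\Theta$, and subtract. The difference $\Delta(t)=x(i\Theta+t)-x(j\Theta+t)$ satisfies Lemma 3 with $W_0$ and $E(t)=c(e^{-\lambda t}+e^{-\lambda\Theta})$. Thus $\|\Delta(\Theta)\|\le ce^{-\lambda\Theta}$. Fix $\Theta$ so large that this is at most $\theta^3$.

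*Global convergence.* Restart the solution at $(i+1)\Theta$. It satisfies the premise of (15) with $\varepsilon=\theta$ and some $T_1\in\{\Theta,\dots,N\Theta\}$. For a sufficiently large fixed horizon, (15) brings it within $r/2$ of $x^*$.

All solutions in $\Omega$ therefore reach the contraction region in a bounded time. Together with the exponential approach to $\Omega$, this proves (9) and uniqueness. Lemma 5 was used only a bounded number of times. $\square$

**Corollary 1.** On the event constructed above, there is a constant $\delta>0$ with the following property. Let $\kappa_1=0$, and add to (1) a $C^1$ field $w$ with $\|w\|,\|Dw\|\le\delta$ on a ball containing $\Omega$. Then (9) holds, with a new equilibrium and constant, for all solutions that stay in this ball.

**Proof.** For $\delta\le1$, these solutions still enter $\Omega$. On bounded time intervals, the perturbed flow is $O(\delta)$-close to the original one in $C^1$. For small $\delta$, its time-$T_*$ map is a $3/4$-contraction of the ball of radius $r$ into itself. Every solution in $\Omega$ still reaches this ball in a bounded time. $\square$

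The bound on $\gamma$ cannot be relaxed.

**Proposition 1.** Let Assumptions 1 and 2 hold with $\kappa_1=0$. Suppose that $\nabla f_1(q)$ has covariance $g^2I/n$ for all $q$, as for a homogeneous isotropic field, and that $\gamma\ge\bar\gamma>1$. For every fixed $c'$, w.h.p. no equilibrium satisfies (9) with constant $c'$, even locally.

**Proof.** The proof is given in Appendix C. $\square$

### 4.1 Design guidelines

The condition of Theorem 1 is pointwise in the state:
$$\varsigma(q)\sup_\omega\|H(i\omega)\|_{\rm rms}\le\bar\gamma\,\big(1+\kappa_1\sigma^2(q)\big).$$
It contains no confidence factor and no derivative of the gain. It also applies to the residual left after compensating a posterior mean, since conditioning on data at common inputs and noise levels preserves Assumption 2. The gain can therefore be low wherever the slope has been learned accurately.

## 5 Analytical Illustration

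### 5.1 Unequal relaxation rates and inertia

Let $A=-\operatorname{diag}(\mu_i)$, $B=\operatorname{diag}(b_i)$ and $C=I$. The stability condition becomes
$$\frac{g^2}{n}\sum_{i=1}^n\frac{b_i^2}{\mu_i^2}\le\bar\gamma^2<1.$$
Thus the threshold is set by an average over the components, and some of them may have $\mu_i<g|b_i|$.

Next, consider $\ddot q+k_d\dot q+k_pq=f(q)$ with a homogeneous isotropic field. Here $\gamma=g/k_p$ if $k_d^2\ge2k_p$, and otherwise
$$\gamma=\frac{g}{k_d\sqrt{k_p-k_d^2/4}}.$$
The equilibria do not depend on $k_d$, so Theorem 1 gives uniqueness w.h.p. whenever $g<k_p$. By Proposition 1, (9) nevertheless fails for small damping. In general, counting equilibria therefore does not locate the threshold.

### 5.2 Case study

After rescaling space and time, the model of [2] is

$$\dot x=-mx-\nabla V(x)+f^s(x),\qquad f_i^s=n^{-1/2}\sum_j\partial_jS_{ij},\tag{16}$$

where $S$ is antisymmetric. The fields $V$ and $S_{ij}$, $i<j$, are independent and centered Gaussian, with respective covariances
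$$\tfrac14n\tau\,\Gamma_V(\|x-x'\|^2),\qquad \tfrac14n(1-\tau)\,\Gamma_S(\|x-x'\|^2).$$
We take $\Gamma_V,\Gamma_S$ smooth and independent of $n$, with $\Gamma_V''(0)=\Gamma_S''(0)=1$. The parameter $\tau$ is the gradient fraction. The mean number of equilibria tends to one for $m>1$ and grows exponentially for $m<1$ [2]. Replacing $V(x)$ by $\ell^2V(x/\ell)$ multiplies its correlation length by $\ell$ and preserves the model class, $m$ and $\tau$.

**Theorem 2.** Fix $m>1$, $\Gamma_V$ and $\Gamma_S$. System (16) satisfies (9) w.h.p., with a constant independent of $n$, in each of the following cases:

- (a) $0\le\tau\le\tau_0$, where $\tau_0=\tau_0(m,\Gamma_V,\Gamma_S)>0$;
- (b) $0<\tau<1$ is arbitrary, and $V$ is replaced by $\ell^2V(\cdot/\ell)$ with $\ell\ge\ell_0(m,\tau,\Gamma_V,\Gamma_S)$.

For (b), we need the Hessian at approximate critical points of $U(x)=m|x|^2/2+V(x)$. Its spectrum at the minimum was computed in [14], and approximate critical points of spherical models are treated in [10]. Constants may now depend on $m,\tau,\Gamma_V,\Gamma_S$.

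**Lemma 6.** Let $m>\sqrt\tau>0$. For every sufficiently small $\iota>0$, there is $\delta>0$ such that, w.h.p., every $x$ with $\|\nabla U(x)\|\le\delta$ satisfies

$$\nabla^2U(x)\succeq\Big(\frac{(m-\sqrt\tau)^2}{m}-\iota\Big)I,\qquad \|\nabla^2U(x)^{-1}\|_{\rm rms}^2\le\frac1{m^2-\tau}+\iota.\tag{17}$$

The proof is given in Appendix D.

**Proof of Theorem 2.** Let $K(x-x')$ be the covariance of $S_{12}$, and let $V'$ be an independent field with this covariance. The covariance of $f_i^s$ and $f_j^s$ is $(-\delta_{ij}\Delta K+\partial_i\partial_jK)/n$, where $\Delta$ is the Laplacian. Hence
$$f=f^s+n^{-1/2}\nabla V'$$
has independent components with covariance $-\Delta K/n$. It satisfies Assumption 2 with $g^2=(1-\tau)(1+2/n)$. Property 1 applies to $f$, $\nabla V'$ and, for $\tau>0$, $\tau^{-1/2}\nabla V$.

For (a), all solutions enter a fixed ball exponentially fast. On this ball, (16) differs in $C^1$ from $\dot x=-mx+f(x)$ by at most $c(\sqrt\tau+n^{-1/2})$, with $c$ independent of $\tau$. Since $\gamma\le\sqrt{1+2/n}/m$, Theorem 1 and Corollary 1 apply.

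For (b), Lemma 6 shows that every critical point of the coercive function $U$ is a nondegenerate minimum. Their basins under the gradient flow are open and partition $\mathbb R^n$, so there is exactly one, denoted $x^\circ$. By (17) and the Lipschitz bound on the Hessian, every point with a sufficiently small gradient lies within $c\|\nabla U\|$ of a critical point. Together with (3), this gives
$$\|x-x^\circ\|/c\le\|\nabla U(x)\|\le c\|x-x^\circ\|\quad\text{for all }x.$$
It follows that $(U(x)-U(x^\circ))/n$ is comparable to $\|x-x^\circ\|^2$. The lower bound comes from one gradient step inside a fixed ball and from radial growth outside it. The same constants work for $U_\ell=\ell^2U(\cdot/\ell)$ around $\ell x^\circ$.

Condition on $V$ and move the origin to $\ell x^\circ$. By homogeneity and independence, the law of $(f,V')$ is unchanged. Along solutions,
$$\tfrac{d}{dt}U_\ell/n\le-\|x\|^2/c+c\|x\|\sqrt{\ln(2+\|x\|)}.$$
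Thus all solutions enter a ball whose radius is independent of $n$ and $\ell$, exponentially fast. There, the system differs from $\dot x=Ax+f(x)$, with $A=-\nabla^2U(x^\circ)$, by at most $c(\ell^{-1}+n^{-1/2})$ in $C^1$.

Since $A$ is symmetric, the supremum in (2) is attained at $\omega=0$. By (17),
$$\gamma^2\le(1-\tau)\Big(1+\frac2n\Big)\Big(\frac1{m^2-\tau}+\iota\Big).$$
We have $(1-\tau)/(m^2-\tau)<1$ precisely because $m>1$. Choose $\iota$ small and then $\ell$ large. Theorem 1 and Corollary 1 complete the proof. $\square$

### 5.3 Discussion

In the cases of Theorem 2, the global attractor is a single point. This excludes cycles of every period and all chaotic sets, including unstable ones. The root-mean-square norm is essential in (b), where the spectral norm would not recover $m>1$.

Two questions remain open. Theorem 2 does not cover intermediate $\tau$ when the two correlation lengths are comparable. Also, Proposition 1 rules out dimension-free stability above the threshold, but does not identify the attractors there.

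## Conclusion

We determined the threshold for dimension-free global exponential stability of linear systems in feedback with smooth Gaussian fields with independent components. The proof tracks each trajectory with an auxiliary controller and learns a model of it by GPR. For trajectories that nearly return, the gain dominates this model with no loss in the constant, and every trajectory nearly returns. For divergence-free fields and for mixtures with long-range potentials, the single equilibrium of the nonlinear May–Wigner model therefore attracts the whole state space.

## A Proof of Property 1

Consider the Gaussian process $n^{-1/2}u^\top D^lf(q)[v_1,\dots,v_l]$ on $|u|\le1$, $\|v_i\|\le1$ and $\|q\|\le2^j$, where $j\ge1$. Its standard deviation is at most $L/\sqrt n$. By Assumption 2, its covering number at canonical distance $L\epsilon/\sqrt n$ is at most $(c2^j/\epsilon)^{cn}$ for $\epsilon\le2$. Dudley's bound gives an expected supremum of at most $c\sqrt j$. By the Borell–TIS inequality [15], the supremum exceeds this by $2L\sqrt j$ with probability at most $e^{-2jn}$. Summing over $j$ proves (3). $\square$

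## B Proof of Lemma 2

Let $\Xi:\mathbb R^M\to\mathbb R^n$ have independent standard Gaussian entries. Except with probability $e^{-2an}$, we have $\|\Xi\|\le2+2\sqrt a\le3(1+a)$. We work on this event.

The matrices $gH_\omega$ are Lipschitz in $\omega$ and have norm at most $c/(1+|\omega|)$. They therefore contain an $\eta/8$-net of at most $c$ elements. Add the identity to this net.

Fix a member $G$. If $G\Xi$ has $r$ singular values above $\|G\|_{\rm rms}+\eta/4$, some complex orthonormal $r$-frame $Y$ satisfies
$$\|G\Xi Y\|_{\rm rms}\ge\sqrt r\,(\|G\|_{\rm rms}+\eta/4).$$
For fixed $Y$, the left side has mean at most $\sqrt r\|G\|_{\rm rms}$ and is $c/\sqrt n$-Lipschitz in $\Xi$. Gaussian concentration and a net of $O(1)$ frames bound the probability by $O(e^{-rn/c})$.

Take $r=\lfloor2ca\rfloor+1$. Except with probability $O(e^{-2an})$, each $G$ then has at most $2ca$ exceptional right singular vectors. Their real and imaginary parts, over all $G$, span a space of dimension at most $c_0a$ for a suitable constant $c_0\ge6$. On its complexified orthogonal complement, the choice $G=I$ gives $\|\Xi v\|\le2|v|$. By (6),
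$$g\|H_\omega\Xi v\|\le(1-2\eta+\eta/4+\eta/4)|v|\quad\text{for all }\omega.$$
Call $\Xi$ *good* if $\|\Xi\|\le3(1+a)$ and this bound holds on a real subspace of codimension at most $c_0a$, after complexification.

Following the idea of Shtarkov's maximized likelihood [16], we now discretize the covariance. Round the entries of $(1+\frac1{2n})\Lambda$ to a grid of mesh $1/(2Mbn)$. This gives a family of $n^{O(1)}$ matrices $\Lambda'$ such that each admissible $\Lambda$ satisfies $\Lambda\preceq\Lambda'\preceq(1+1/n)\Lambda$ for one of them. Then
$$p_\Lambda\le e^{M/2}p_{\Lambda'},\qquad \|\Lambda'^{1/2}\Lambda^{-1/2}\|\le1+1/n.$$
If $Z\Lambda'^{-1/2}$ is good, it follows that $Z\Lambda^{-1/2}$ is $a$-regular. Hence we may take
$$\bar p(Z)=e^{M/2}\sum_{\Lambda'}p_{\Lambda'}(Z)\,\mathbf 1\{Z\Lambda'^{-1/2}\text{ is not good}\}.$$
Its integral is at most $n^{O(1)}e^{-2an}\le e^{-an}$. $\square$

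## C Proof of Proposition 1

Suppose that an equilibrium satisfies (9) locally with constant $c'$. It lies in $\Omega$, whose construction did not use $\gamma<1$. With $J=Df(Cx^*)$, the function $Q(z)=C(zI-A-BJC)^{-1}B$ is holomorphic and $O(1)$ on the right half-plane. Define
$$\alpha(z,z')=\tfrac1n\operatorname{tr}H(z)H(z')^\top,\qquad F(z,z')=\tfrac1n\operatorname{tr}Q(z)Q(z')^\top.$$
For large real $z$, we have $Q=\sum_{j\ge0}(HJ)^jH$.

At a fixed point of evaluation, $J$ has independent $\mathcal N(0,g^2/n)$ entries. Write $H=H(z)$ and $H'=H(z')$. Wick's formula gives
$$\mathbb E\,\tfrac1n\operatorname{tr}\big[(HJ)^jH\,((H'J)^lH')^\top\big]=\delta_{jl}\,g^{2j}\alpha^{j+1}+O(1/n).$$
Indeed, only noncrossing pairings of $J$ with $J^\top$ contribute at leading order, and the nested pairing is the only one. The concentration and net argument of Lemma 4 makes these limits uniform over $C\Omega$, to any fixed accuracy, w.h.p.

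Summing the series shows that $(1-g^2\alpha)F-\alpha$ is arbitrarily small on any prescribed finite set of large real pairs. This function is holomorphic and $O(1)$. By Montel's theorem and the identity theorem, it is then arbitrarily small on any prescribed compact subset of the product of the open right half-planes.

Since $\gamma\ge\bar\gamma>1$, a fixed compact subset of the half-plane contains a point $z$ with $g^2\alpha(z,\bar z)\ge1$. There $F(z,\bar z)\ge0$, so
$$(1-g^2\alpha)F-\alpha\le-1/g^2\le-1/L^2,$$
which is a contradiction. $\square$

## D Proof of Lemma 6

Call a Hessian *bad* if it violates (17) with $\iota/2$ in place of $\iota$. For $\beta\in(0,1]$, put $D_\beta(Y)=\det(Y^2+\beta^2I)^{1/2}$. Let $\varphi_\varepsilon$ be the density of $\mathcal N(0,\varepsilon^2I)$, and define
$$X=\int\varphi_\varepsilon(\nabla U(x))\,D_\beta(\nabla^2U(x))\,\mathbf 1\{\nabla^2U(x)\text{ is bad}\}\,dx.$$
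The gradient and Hessian of $V$ at one point are independent, and their laws do not depend on the point. Hence $\mathbb EX=m^{-n}\mathbb E[D_\beta\mathbf 1_{\rm bad}]$. The Hessian of $U$ has the law of $sI+\sqrt\tau G$, where $s\sim\mathcal N(m,\tau/n)$ is independent of a GOE matrix $G$ with limiting spectrum $[-2,2]$.

Let $\Phi(s)$ be the mean of $\ln|s-u|$ under the semicircle law of variance $\tau$, and put
$$\Sigma(s)=\Phi(s)-\ln m-\frac{(s-m)^2}{2\tau}.$$
The function $\Phi$ is $C^1$, has second derivative $1/(2\tau)$ on the support, and is concave on either side of it. Thus $\Sigma$ is strongly concave. At $s_*=m+\tau/m$, the semicircle formulas give
$$\Phi=\ln m+\frac{\tau}{2m^2},\qquad\Phi'=\frac1m,\qquad\Phi''=-\frac1{m^2-\tau}.$$
So $\Sigma$ has its unique maximum, zero, at $s_*$. Also, $s_*-2\sqrt\tau=(m-\sqrt\tau)^2/m$.

Lipschitz spectral averages of $G$ concentrate at speed $n^2$, and its extreme eigenvalues at speed $n$ [17]. Regularization by $\beta$ raises $\Phi$ by at most $c\beta$. The Cauchy–Schwarz inequality therefore gives
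$$\mathbb EX\le e^{cn\beta+o(n)}\int e^{n\Sigma(s)}\,\mathbb P(\text{bad}\mid s)^{1/2}\,ds.$$
Near $s_*$, the conditional probability is exponentially small, and elsewhere $\Sigma$ is bounded away from zero. For a small fixed $\beta$, we obtain $\mathbb EX\le e^{-n/c'}$, with $c'$ independent of $\varepsilon$.

Now let $\varepsilon\le\beta^2$. Suppose that $\|\nabla U(x)\|\le\varepsilon^2$ and that $Y=\nabla^2U(x)$ violates (17). By (3), $x$ lies in a fixed ball, on which the Hessian is Lipschitz. Draw $w\sim\mathcal N(0,\varepsilon^2(Y^2+\beta^2I)^{-1})$. With probability at least $1/2$, we have $\|w\|\le2\varepsilon/\beta$ and $\|Yw\|\le2\varepsilon$. For these $w$,
$$\|\nabla U(x+w)-Yw\|\le c\varepsilon^2/\beta^2,\qquad\|\nabla^2U(x+w)-Y\|\le c\varepsilon/\beta.$$
For small $\varepsilon$, the Hessian at $x+w$ is bad, and the integrand of $X$ is at least $e^{-cn\varepsilon/\beta^2}$ times the density of $w$. Thus $X\ge\frac12e^{-cn\varepsilon/\beta^2}$. For a sufficiently small fixed $\varepsilon$, Markov's inequality excludes this w.h.p. The lemma follows with $\delta=\varepsilon^2$. $\square$

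## References

[1] R. M. May. Will a large complex system be stable? *Nature*, 238:413–414, 1972.

[2] Y. V. Fyodorov and B. A. Khoruzhenko. Nonlinear analogue of the May–Wigner instability transition. *PNAS*, 113, 2016. arXiv:1509.05737.

[3] G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko. Counting equilibria of large complex systems by instability index. *PNAS*, 118, 2021. arXiv:2008.00690.

[4] J. R. Ipsen and P. J. Forrester. Kac–Rice fixed point analysis for single- and multi-layered complex systems. *J. Phys. A*, 51, 2018. arXiv:1807.05790.

[5] S. Belga Fedeli, Y. V. Fyodorov and J. R. Ipsen. Nonlinearity-generated resilience in large complex systems. *Phys. Rev. E*, 103, 2021. arXiv:2008.04622.

[6] B. Lacroix-A-Chez-Toine and Y. V. Fyodorov. Counting equilibria in a random non-gradient dynamics with heterogeneous relaxation rates. *J. Phys. A*, 55, 2022.

[7] E. Lundberg. Limit cycle enumeration in random vector fields. arXiv:2007.00724.

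[8] H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 61:259–262, 1988.

[9] G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields*, 102:455–509, 1995.

[10] B. Huang and M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv preprint, 2023.

[11] Y. Ahmadian, F. Fumarola and K. D. Miller. Properties of networks with partially structured and partially random connectivity. *Phys. Rev. E*, 91:012820, 2015.

[12] T. Beckers, D. Kulić and S. Hirche. Stable Gaussian process based tracking control of Euler–Lagrange systems. *Automatica*, 103:390–397, 2019.

[13] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[14] Y. V. Fyodorov and P. Le Doussal. Hessian spectrum at the global minimum of high-dimensional random landscapes. *J. Phys. A*, 51, 2018.

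[15] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[16] Y. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23(3), 1987.

[17] G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.
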